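# Linear Complementarity Problems Solvable by a Single Strongly Convex Quadratic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian observed that a non-monotone linear complementarity problem can sometimes be solved by minimizing one strongly convex quadratic function over its feasible region. We ask for which matrices this happens for every right-hand side. His perturbed program, when strongly convex, succeeds for all feasible right-hand sides exactly when the matrix is a Z-matrix. We then allow any strongly convex quadratic objective with a fixed Hessian and a linear term affine in the right-hand side, and require success for every right-hand side in $R^n$. The matrices admitting such an objective are the P-matrices for which a certain semidefinite system is feasible. For almost every P-matrix the system has $O(n^2)$ unknowns and constraints. For each $n\ge4$ this class contains an open set of matrices that are neither diagonally stable nor hidden K-matrices. Yet, outside a set of measure zero, every member is diagonally stable or has a hidden K-matrix among its principal submatrices and Schur complements of order $n-1$.

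---

We are concerned with the linear complementarity problem

$$w=Mx+q\ge0,\quad x\ge0,\quad x^Tw=0 \tag{1}$$

where $M$ is a real $n\times n$ matrix, $n\ge2$, and $q\in R^n$. Let $X(q)=\{x\mid Mx+q\ge0,\ x\ge0\}$. Mangasarian [8] approached least 2-norm solutions of (1) through the programs

$$\min_{x\in X(q)}\ x^T(Mx+q)+\frac{\varepsilon}{2}x^Tx. \tag{2}$$

For large $\varepsilon$ these are strongly convex, and his Example 2 is a non-monotone problem that one of them solves exactly. That example concerns one vector $q$. We ask when such a success is a property of the matrix. Theorem 1 answers this for (2). The rest of the paper answers it for the programs

$$\min_{x\in X(q)}\ \frac12x^THx+(Cq+c)^Tx \tag{3}$$

in which $H$ is symmetric positive definite and $H,C,c$ may depend on $M$ in any way, but not on $q$. We call (3) *exact* if for every $q\in R^n$ it is feasible and its solution solves (1). We call $M$ *QP-solvable* if it has an exact program. The dependence on $q$ must be restricted somehow, since a cost vector chosen with knowledge of the solution always works [7, 1].

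Two ways of solving (1) by a convex program over $X(q)$ are classical. If $M$ is *diagonally stable*, meaning that $DM$ is positive definite for a positive diagonal $D$, one minimizes $x^TD(Mx+q)$. The recognition and algorithmic use of such scalings are studied in [4, 5]. If $M$ is a *hidden K-matrix*, one minimizes a fixed linear function [6, 3]. We know of no earlier work on whether there are other ways. Theorem 2 characterizes the QP-solvable matrices, and Theorem 8 gives an open set of them outside both classical classes. Theorem 5 and Corollary 6 show that, for almost all matrices, such new cases occur only when fixing one variable leaves a hidden K problem. Formulations with additional variables or constraints are not considered.

A Z-matrix has nonpositive off-diagonal entries, and a P-matrix has positive principal minors. A hidden K-matrix is a P-matrix $M$ with $MU=V$, where $U,V$ are Z-matrices and $Up>0$, $Vp>0$ for some $p>0$. We use two standard characterizations of P-matrices [3, Section 3.3]: (1) has exactly one solution for every $q$; and every $d\neq0$ has $d_i(Md)_i>0$ for some $i$. The $k$th unit vector is $e^k$, and $m^k=M^Te^k$. The solution of (3) is continuous in $q$ wherever $X(q)\ne\emptyset$, because by the Karush-Kuhn-Tucker conditions its graph is a finite union of polyhedra.

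**1. Theorem** Let $\varepsilon>0$ and let $M+M^T+\varepsilon I$ be positive definite. The solution of (2) solves (1) for every $q$ with $X(q)\ne\emptyset$ if and only if $M$ is a Z-matrix.

**Proof** If $M$ is a Z-matrix, a nonempty $X(q)$ has a least element, which solves (1) [3, Section 3.11]. It minimizes both terms of (2).

Conversely, suppose (2) has the stated property and, say, $b=M_{12}>0$. The leading $2\times2$ block inherits the property. To see this, take a feasible $(q_1,q_2)$ for that block and let $y$ solve its program (2). When $q_3,\dots,q_n$ are large, $(y,0)$ is feasible for the full program, and its objective value bounds the norm of the solution $x$ independently of $q_3,\dots,q_n$. Hence $w_k>0$ and $x_k=0$ for $k\ge3$, so that $x=(y,0)$. We may therefore assume $n=2$.

Put $a=M_{11}$ and $q=(-1,s)$, and let $x(s)$ solve (2). For large $s$ the point $(0,1/b)$ is feasible with objective value $O(s)$. A solution of (1) with $x_2>0$ has $w_2=0$, so its objective value is at least a positive constant times $s^2$. Thus $x_2(s)=0$ for large $s$. This forces $a>0$, and the only possible solution of (1) with $x_2=0$ is $u=(1/a,0)$.

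Let $p=(a,b)/(a^2+b^2)$, the point of least norm in the half-plane $w_1\ge0$. Choose $s_0$ so that $w_2=0$ at $p$. Then $x(s_0)=p$, and $p$ is feasible for all $s\ge s_0$. Let $s^*>s_0$ be the least number such that $x(s)=u$ for all $s\ge s^*$. There are values of $s$ arbitrarily near $s^*$ with $x_2(s)>0$, and hence with $w_2=0$. By continuity, $w_2=0$ at $u$ when $s=s^*$.

For $s=s^*$ the segment $u+t(p-u)$, $0\le t\le1$, is feasible. On it $w_1=0$ and $x_2w_2=O(t^2)$, while $\frac12x^Tx$ has derivative $-\|u-p\|^2<0$ at $t=0$. So $u$ is not optimal, a contradiction. ∎

We turn to (3), and need some notation for a P-matrix $M$. For $S\subset\{1,\dots,n\}$, let $G_S$ be the matrix whose $k$th row is that of $M$ if $k\in S$ and that of the identity otherwise. Its determinant is a principal minor of $M$. A positive multiple of the $i$th column of $G_S^{-1}$ will be called an *edge at $S$ of type $i$*. The edges of type $i$ are precisely the vectors $d$ with

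$$d_i>0,\qquad d_k(Md)_k=0\quad\text{for all }k\ne i,$$

and they satisfy $(Md)_i>0$. If $G_Sv\ge0$, then $v$ is a nonnegative combination of edges at $S$. Define the polyhedral cones

$$K_k=\{a\mid G_S^{-T}a\ge0\ \text{ for all }S\ni k\},\qquad L_k=\{b\mid G_S^{-T}b\ge0\ \text{ for all }S\not\ni k\}.$$

Their intersection $K(M)=K_k\cap L_k$ does not depend on $k$. It consists of the vectors $c$ with $c^Td\ge0$ for every edge $d$. Note that $m^k\in K_k$ and $e^k\in L_k$.

**2. Theorem** Put $A=H-CM$ and $B=C$. The program (3) is exact if and only if $M$ is a P-matrix, $c\in K(M)$, and

$$Ae^k\in K_k,\qquad Be^k\in L_k\qquad(k=1,\dots,n). \tag{4}$$

Consequently $M$ is QP-solvable if and only if it is a P-matrix and there are $A,B$ satisfying (4) with $A+BM$ symmetric positive definite.

**Proof** Let (3) be exact, with solution $x(q)$, and put $\sigma(q)=x(q)-(Mx(q)+q)$. Define $\Phi(y)=y^--My^+$, where $y^\pm=\max(\pm y,0)$. The solutions of (1) correspond one-to-one to those of $\Phi(y)=q$, and $\Phi(\sigma(q))=q$. So $\sigma$ is a continuous injection of $R^n$ into itself. Its image is open by invariance of domain. The image is also closed, since it equals $\{y\mid\sigma(\Phi(y))=y\}$. Hence $\sigma$ is onto and $\Phi$ is a bijection, which means that $M$ is a P-matrix. (A related conclusion from Lipschitz continuity of the whole solution map is in [12].)

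Now let $M$ be a P-matrix. Say that a solution $\bar x$ of (1) has *basis* $S$ if $\bar w_k=0$ for $k\in S$ and $\bar x_k=0$ for $k\notin S$. Then

$$X(q)\subset\{x\mid G_S(x-\bar x)\ge0\}. \tag{5}$$

If the remaining $n$ components of $(\bar x,\bar w)$ are positive, the two sets in (5) coincide near $\bar x$. The gradient of the objective at $\bar x$ is

$$g=c+A\bar x+B\bar w=c+\sum_{k\in S}\bar x_kAe^k+\sum_{k\notin S}\bar w_kBe^k .$$

Thus $G_S^{-T}g\ge0$ is sufficient for $\bar x$ to solve (3), and it is necessary when the remaining components are positive. As $q$ varies, those components take all nonnegative values. So (3) is exact if and only if, for every $S$, the matrix $G_S^{-T}$ maps each of $c$, $Ae^k$ $(k\in S)$ and $Be^k$ $(k\notin S)$ to a nonnegative vector. This is the stated condition. For the last assertion take $c=0$. ∎

The matrix of Example 2 in [8] maps $(0,8,1)$ to a positive vector, so its problem is feasible for every $q$. It is not a P-matrix, and so no program (3) is exact for it.

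The cone $K(M)$ is known for hidden K-matrices. The following result is due to Morris and Lawrence [11], building on Pang [13] and on Pang and Chandrasekaran [14]. See also Theorems 1 and 2 of [10] and the discussion after them.

**3. Proposition** Let $M$ be a P-matrix. For each $i$ there is, up to a positive multiple, exactly one edge $d^i$ of type $i$ with $d^i_k\le0$ and $(Md^i)_k\le0$ for all $k\ne i$. The matrix $M$ is a hidden K-matrix if and only if some $c$ satisfies $c^Td>0$ for every edge $d$. In that case $d^1,\dots,d^n$ are linearly independent and $K(M)=\{c\mid c^Td^i\ge0,\ i=1,\dots,n\}$.

We call $d^1,\dots,d^n$ the *extreme edges*. By (5), a vector $c$ that is positive on all edges makes the solution of (1) the unique minimizer of $c^Tx$ on $X(q)$.

Hidden K-matrices are QP-solvable. Indeed, the generators $c^1,\dots,c^n$ of $K(M)$ are nonnegative, because each $e^k$ is an edge. Hence $A=\sum_jc^j(c^j)^T$ and $B=0$ satisfy (4).

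Proposition 3 also gives a simple obstruction. Call a cycle of distinct indices $i_1,\dots,i_r$ *heavy* if $M_{i_1i_2},\dots,M_{i_ri_1}$ are positive and their product exceeds $M_{i_1i_1}\cdots M_{i_ri_r}$. For $k\neq l$ the vector $M_{ll}e^k-M_{lk}e^l$ is an edge. A vector $c$ that is positive on all edges therefore satisfies $c>0$ and $M_{ll}c_k>M_{lk}c_l$. Multiplying around a cycle shows that a hidden K-matrix has no heavy cycle. Hence neither has any limit of hidden K-matrices.

The conditions (4) are nonstrict, so we must also understand vectors of $K(M)$ that vanish on some edges. Positive vectors of this kind appear, for the transposed matrix, as the extended $n$-step vectors of Chu [2]. For an irreducible matrix, we show that a single nonzero vector already forces $M$ into the closure of the hidden K-matrices.

**4. Lemma** Let $M$ be an irreducible P-matrix with $K(M)\ne\{0\}$. Then $M_\delta=(M+\delta I)(I+\delta M)^{-1}$ is a hidden K-matrix for $0<\delta<1$. In particular $M$ is a limit of hidden K-matrices.

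**Proof** Let $0\ne c\in K(M)$. For $\theta\in[0,1]^n$ put $\Theta=\operatorname{diag}\theta$ and $G(\theta)=I-\Theta+\Theta M$. At the vertices of the cube these are the matrices $G_S$. Since $\det G(\theta)$ is affine in each $\theta_i$, it is positive on the whole cube.

Let $\lambda(\theta)=G(\theta)^{-T}c$. By Cramer's rule, $\lambda_k(\theta)\det G(\theta)$ is affine in each $\theta_i$, and it is nonnegative at the vertices. So $\lambda_k$ is either identically zero or positive on the open cube. Let $J$ be the set of indices of the second kind. It is nonempty because $c\ne0$.

Differentiating $G(\theta)^T\lambda(\theta)=c$ gives

$$\frac{\partial\lambda}{\partial\theta_i}=-\lambda_i\,G(\theta)^{-T}(m^i-e^i).$$

For $i\in J$, the vector $G(\theta)^{-T}(m^i-e^i)$ therefore vanishes outside $J$ on the open cube. Letting $\theta\to0$ gives $M_{ik}=0$ for $i\in J$ and $k\notin J$. Since $M$ is irreducible, $J$ contains every index. Thus $\lambda(\theta)>0$ on the open cube.

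Let $G_\delta(\theta)=I-\Theta+\Theta M_\delta$. Comparing rows shows that

$$G_\delta(\theta)=(1+\delta)\,G(\theta')\,(I+\delta M)^{-1},\qquad \theta_k'=\frac{\delta+(1-\delta)\theta_k}{1+\delta}\in(0,1).$$

As $\det(I+\delta M)>0$, we have $\det G_\delta(\theta)>0$ at every vertex, so $M_\delta$ is a P-matrix. Moreover $c_\delta=(I+\delta M)^{-T}c$ satisfies $G_\delta(\theta)^{-T}c_\delta=\lambda(\theta')/(1+\delta)>0$. Proposition 3 now applies. ∎

Let $M_{-k}$ be $M$ without its $k$th row and column, and let $M/k$ be the Schur complement of $M_{kk}$. These $2n$ P-matrices will be called the *reduced matrices* of $M$. They govern the problems left when $x_k$, respectively $w_k$, is fixed. They are all irreducible if no entry and no $2\times2$ minor of $M$ is zero.

Deleting the $k$th coordinate identifies the hyperplane $(Md)_k=0$ with $R^{n-1}$. It identifies the edges of $M$ in this hyperplane with the edges of $M/k$. Hence each $a\in K_k$, restricted to the hyperplane as a linear function, belongs to $K(M/k)$. The same holds for $L_k$, the hyperplane $d_k=0$ and the matrix $M_{-k}$. A linear function vanishing on a hyperplane is a multiple of its normal, so

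$$\begin{aligned}K(M/k)=\{0\}\ &\Longrightarrow\ K_k=\{\alpha m^k\mid\alpha\ge0\},\\ K(M_{-k})=\{0\}\ &\Longrightarrow\ L_k=\{\beta e^k\mid\beta\ge0\}.\end{aligned} \tag{6}$$

We can now prove the main restriction, which applies to all smooth strongly convex objectives.

**5. Theorem** Let $M$ be a P-matrix whose reduced matrices are irreducible, and suppose that none of them is a limit of hidden K-matrices. The following are equivalent:

(a) $M$ is diagonally stable.

(b) $M$ is QP-solvable.

(c) There is a function $f(x,q)$, twice continuously differentiable near $(0,0)$ and with $\nabla^2_{xx}f(0,0)$ positive definite, such that for all $q$ near $0$ the solution of (1) is a local minimizer of $f(\cdot,q)$ on $X(q)$.

If in addition $EM$ is symmetric for no nonzero diagonal $E$, then the objective of every exact program (3) is $x^TD(Mx+q)$ for a positive diagonal $D$.

**Proof** (a) ⇒ (b): Take the objective $x^TD(Mx+q)$.

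(b) ⇒ (c): Take the objective of an exact program.

(c) ⇒ (a): By Lemma 4, $K(N)=\{0\}$ for every reduced matrix $N$. So all the cones $K_k$ and $L_k$ are the rays in (6). In the variables $x$ and $w=Mx+q$, write

$$\nabla_xf=c+Ax+Bw+o(\|x\|+\|w\|),\qquad H:=\nabla_{xx}^2f(0,0)=A+BM.$$

As in the proof of Theorem 2, $G_S^{-T}\nabla_xf\ge0$ at every small solution $(x,w)$ with basis $S$ whose remaining components are positive. By continuity this holds at every small solution with basis $S$.

Taking $(x,w)=(0,0)$ gives $c\in K(M)\subset L_1\cap L_2=\{0\}$. Taking $(x,w)=(te^k,0)$ and $(0,te^k)$ with $t\downarrow0$ then gives (4). Hence $A=M^TD_1$ and $B=D_2$ for nonnegative diagonal matrices $D_1,D_2$, and

$$x^THx=x^T(D_1+D_2)Mx. \tag{7}$$

Thus $(D_1+D_2)M$ is positive definite. Its diagonal is positive, so that of $D_1+D_2$ is too. This proves (a).

For an exact program (3) the same argument gives $c=0$, $C=D_2$ and $H=M^TD_1+D_2M$. Symmetry of $H$ says that $(D_2-D_1)M$ is symmetric. Under the additional hypothesis $D_1=D_2$, and the objective is $x^TD_2(Mx+q)$. ∎

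So for these matrices no change of objective achieves more than scaling the rows. The hypothesis on limits holds, for instance, when every reduced matrix has a heavy cycle.

Under the same hypotheses, little is gained by letting $H$ be only positive semidefinite. Suppose that the objective of (3) is not identically zero and always has the solution of (1) among its minimizers. Then (7) holds with $D=D_1+D_2\ne0$, and $DM$ is positive semidefinite. If $D_{kk}=0$, semidefiniteness gives $D_{ll}M_{lk}=0$ for all $l$, so $M$ is reducible. Some $M_{-j}$ is then reducible as well, since the hypotheses exclude $n=2$. Hence $D$ is positive.

**6. Corollary** For every P-matrix $M$ outside a set of Lebesgue measure zero, the following hold.

(a) If $M$ is QP-solvable, then it is diagonally stable or one of its reduced matrices is a hidden K-matrix.

(b) If $M/k$ is not a hidden K-matrix, $K_k$ is the ray generated by $m^k$. Otherwise $K_k$ is defined by $n$ inequalities $a^Td\ge0$, where $d$ runs over the extreme edge $d^k$ of $M$ and the $n-1$ extreme edges of $M/k$, regarded as edges of $M$. The same statements hold for $L_k$, with $M_{-k}$ and $e^k$ in place of $M/k$ and $m^k$.

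In particular, the system in Theorem 2 then has $O(n^2)$ unknowns and linear constraints, and one definiteness constraint of order $n$.

**Proof** The hidden K-matrices of order $n-1$ form a semialgebraic set, so its boundary has measure zero. When the $k$th row and column of $M$ are fixed, $M_{-k}$ and $M/k$ are translates of the remaining block. By Fubini's theorem, for almost every $M$ all reduced matrices are irreducible and none lies on that boundary. For such $M$, part (a) follows from Theorem 5. The statement about rays follows from Lemma 4 and (6).

Let $M/k$ be a hidden K-matrix. The $n$ listed inequalities hold on $K_k$. Conversely, let $a$ satisfy them. By Proposition 3, $a^Td\ge0$ for all edges in the hyperplane $(Md)_k=0$. It remains to consider an edge $d$ of type $k$.

Scale $d$ so that $(Md)_k=(Md^k)_k$, and choose $S\ni k$ such that $d$ is an edge at $S$. The signs of $d^k$ give $G_S(d-d^k)\ge0$, and the $k$th component of this vector is zero. So $d-d^k$ is a nonnegative combination of edges in the hyperplane. Therefore $a^Td\ge a^Td^k\ge0$.

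For $L_k$, scale $d$ so that $d_k=d^k_k$ and choose $S\not\ni k$. ∎

The second alternative in (a) has a direct computational meaning. If $M_{-k}$ is a hidden K-matrix, then for each value of $x_k$ a linear program solves the other $n-1$ complementarity conditions. The resulting $w_k$ is strictly increasing in $x_k$. Indeed, the difference $d$ of two such solutions has $d_l(Md)_l\le0$ for $l\ne k$, and hence $d_k(Md)_k>0$. For $M/k$ the roles of $x_k$ and $w_k$ are exchanged. Thus almost every QP-solvable matrix gives problems that are monotone after scaling, or that reduce to a monotone search in one variable over linear programs.

The alternative is necessary but not sufficient, as the following family shows. Its member with $t=2$ is, up to transposition, a matrix used by Morris [9] in the study of pivot rules.

**7. Example** For $t\ge0$ let

$$M=\begin{pmatrix}1&t&0\\0&1&t\\t&0&1\end{pmatrix}.$$

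This is a P-matrix. Its reduced matrices $M_{-k}$ are triangular of order two, and Proposition 3 shows that they are hidden K-matrices. We claim that $M$ is QP-solvable if and only if $t<2$.

For $t<2$, $M$ is positive definite. Let $t\ge2$, and let $Y$ have diagonal entries $2$ and off-diagonal entries $-1$, so that $Y$ is positive semidefinite. Then

$$G_{\{1\}}Ye^1=(2-t,\,-1,\,-1)\le0,\qquad G_{\{2\}}Ym^1=(2-t,\ -t^2+t-1,\ -1-t)\le0 .$$

Hence $a^TYe^1\le0$ for $a\in K_1$, and $b^TYm^1\le0$ for $b\in L_1$. By cyclic symmetry the same is true for the other indices. So (4) implies

$$\operatorname{trace}\big((A+BM)Y\big)=\sum_k\Big((Ae^k)^TYe^k+(Be^k)^TYm^k\Big)\le0,$$

and $A+BM$ cannot be positive definite.

On the other hand, the second alternative does contain matrices that neither classical method reaches.

**8. Theorem** For each $n\ge4$ there is a nonempty open set of QP-solvable $n\times n$ matrices $M$ such that $M$ is not a hidden K-matrix and $DM$ is positive semidefinite for no positive diagonal $D$.

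**Proof** Let

$$M^0=\begin{pmatrix}7&1&0&1\\0&1&1&0\\10&0&1&0\\6&1&0&1\end{pmatrix}.$$

Each principal minor of $M^0$ equals $1$, $7$ or $17$. We consider the matrices $M$ sufficiently close to $M^0\oplus I_{n-4}$ that satisfy

$$M_{kl}\ge0\quad(k\le2<l),\qquad M_{kl}\le0\quad(k,l\ge3,\ k\ne l). \tag{8}$$

They are P-matrices, they include $M^0\oplus I_{n-4}$, and they form a set with nonempty interior.

None of them is a hidden K-matrix, because the cycle $1,2,3$ is heavy: $1\cdot1\cdot10>7\cdot1\cdot1$.

Next take $y=(1,\,2,\,-7,\,-9.02)$ and $z=(0,\,6.1,\,-4.5,\,-3.1)$. Then

$$M^0y=(-0.02,\,-5,\,3,\,-1.02),\qquad M^0z=(3,\,1.6,\,-4.5,\,3).$$

The four numbers $y_k(M^0y)_k+z_k(M^0z)_k$ are $-0.02$, $-0.24$, $-0.75$ and $-0.0996$. They remain negative for nearby matrices, with $y$ and $z$ extended by zeros. Hence $y^TDMy+z^TDMz<0$ for every positive diagonal $D$.

We claim that the objective

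$$x^TWw+9\,w_1w_2,\qquad w=Mx+q,\quad W=\operatorname{diag}(165,3,4,15,1,\dots,1), \tag{9}$$

is exact. Up to a function of $q$ it has the form (3), with $c=0$. For $M=M^0$, put $u=7x_1+x_2+x_4$ and $v=5x_1+x_3$. The quadratic part of (9) is then

$$3\Big(x_2-u+\frac v2\Big)^2+3(2u+v)^2+\frac{v^2}{4}+5x_1^2,$$

which is positive definite. So (9) is strongly convex for all $M$ near $M^0\oplus I_{n-4}$.

The gradient of (9) is $Ax+Bw$, where $Ae^k=W_{kk}m^k$ for all $k$, $Be^k=W_{kk}e^k$ for $k\ge3$, and

$$Be^1=165e^1+9m^2,\qquad Be^2=3e^2+9m^1 .$$

By Theorem 2 it suffices to show that $Be^1\in L_1$ and $Be^2\in L_2$.

For the first, let $d$ be an edge at $S\not\ni1$, so that $d_1\ge0$. We need $165d_1+9(Md)_2\ge0$. If $2\in S$, or if $d$ has type $2$, then $(Md)_2\ge0$ and we are done. Otherwise $S\subset\{3,\dots,n\}$ and $d_2=0$, and there are two cases.

If $d$ has type at least $3$, then $d_1=0$ and $d$ is an edge of the trailing block of order $n-2$. By (8) that block is both a Z-matrix and a P-matrix, so its principal submatrices have nonnegative inverses. Hence $d\ge0$, and $(Md)_2\ge0$ by (8).

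If $d$ has type $1$, scale it so that $d_1=1$. For $M^0\oplus I_{n-4}$ we have $(Md)_2=d_3\in\{0,-10\}$, so $165d_1+9(Md)_2\ge75$. There are finitely many such edges and they depend continuously on $M$, so the expression stays positive nearby.

The proof that $Be^2\in L_2$ is the same with the indices $1$ and $2$ exchanged, except in the last case. There $d_1=0$ and $d_2=1$, and for $M^0\oplus I_{n-4}$ we have $d_4\in\{0,-1\}$. Thus $(Md)_1=1+d_4\ge0$ and $3d_2+9(Md)_1\ge3$. This expression again stays positive nearby. ∎

We note finally that irreducibility cannot be dropped from Theorem 5. The matrix $M^0\oplus M^0$ is QP-solvable, by adding two copies of (9). It is not diagonally stable, and each of its reduced matrices has a heavy cycle. These last two properties persist under small perturbations. Therefore, by Theorem 5, no sufficiently close matrix whose entries and $2\times2$ minors are all nonzero is QP-solvable.

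## References

1. W. AlAli, X. Jiang & J. Peng: "A relaxation and rectification (ReCR) framework for systems with linear and complementary constraints: Theoretical foundation, algorithms and numerical experiments", arXiv:2606.28563, 2026.

2. T. H. Chu: "A class of polynomially solvable linear complementarity problems", Mathematical Programming 107, 2006, 461-470.

3. R. W. Cottle, J.-S. Pang & R. E. Stone: "The linear complementarity problem", Academic Press, Boston 1992.

4. E. de Klerk & M. E.-Nagy: "On the complexity of computing the handicap of a sufficient matrix", Mathematical Programming 129, 2011, 383-402.

5. M. E.-Nagy & L. A. Végh: "Handicap reduction for linear complementarity problems", arXiv:2605.10701, 2026.

6. O. L. Mangasarian: "Linear complementarity problems solvable by a single linear program", Mathematical Programming 10, 1976, 263-270.

7. O. L. Mangasarian: "Simplified characterizations of linear complementarity problems solvable as linear programs", Mathematics of Operations Research 4, 1979, 268-273.

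8. O. L. Mangasarian: "Least norm solution of non-monotone linear complementarity problems", Computer Sciences Technical Report #686, University of Wisconsin, Madison, February 1987.

9. W. D. Morris, Jr.: "Randomized pivot algorithms for P-matrix linear complementarity problems", Mathematical Programming 92, 2002, 285-296.

10. W. D. Morris, Jr.: "Efficient computation of a canonical form for a generalized P-matrix", arXiv:1204.6345, 2012.

11. W. D. Morris, Jr. & J. Lawrence: "Geometric properties of hidden Minkowski matrices", SIAM Journal on Matrix Analysis and Applications 10, 1989, 229-232.

12. G. S. R. Murthy, T. Parthasarathy & M. Sabatini: "Lipschitzian Q-matrices are P-matrices", Mathematical Programming 74, 1996, 55-58.

13. J.-S. Pang: "On discovering hidden Z-matrices", in "Constructive approaches to mathematical models", C. V. Coffman and G. J. Fix (editors), Academic Press, New York 1979, 231-241.

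14. J.-S. Pang & R. Chandrasekaran: "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm", Mathematical Programming Study 25, 1985, 13-27.
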